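# THE SAMPLE SIZE NEEDED FOR ULTRAHIGH DIMENSIONAL VARIABLE SCREENING IN PARTIALLY LINEAR MODELS UNDER MARGINAL TAIL CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a constant factor, the sample size $n$ needed to screen $d$ predictors in a partially linear model when tail conditions are placed only on individual predictors. We assume normal errors with variance $\sigma^2$, a well-conditioned profiled covariance matrix, mild regularity conditions, and $\log d\ge\log^2 n$. With $d_0$ nonzero coefficients, the smallest of size $\beta_{\min}$, the minimax sample size is $(\sigma^2/\beta_{\min}^2+d_0L_*^2)\log d$. Here $L_*$ is the level at which a given bound on the tail second moments, decaying at least polynomially, falls to $1/d_0$. The factor $d_0L_*^2$ has order $d_0$ for bounded predictors, $d_0\log^2d_0$ under an exponential moment, and $d_0^{q/(q-2)}$ under $q>2$ moments. Below this order, no method can reliably place all relevant variables in a list of size $\sqrt d$. Above it, a tuning-free algorithm made of convex programs selects exactly the true model. The main tool is a restricted eigenvalue inequality for a fixed set of coordinates, which holds even where uniform sparse eigenvalue bounds are false.

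**Key words and phrases:** Forward-backward regression, heavy tails, minimax sample size, partially linear model, restricted eigenvalue, screening consistency.

## 1. Introduction

When a regression has far more predictors than observations, the first task is to find a short list that contains all the relevant ones (Fan and Lv (2008)). If one explanatory variable acts nonlinearly, a natural setting for this task is the partially linear model

$$Y=X^\top\beta+g(U)+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^d$, $U\in[0,1]$, the function $g$ is unknown, and $\beta$ has $d_0$ nonzero entries, the smallest of size $\beta_{\min}$.

Liang, Wang, and Tsai (2012) combined profiling with the forward regression of Wang (2009) to screen this model. A notable feature of their theory is that $X$ need not be normal or spherically symmetric. They bound the eigenvalues of the profiled covariance matrix and assume an exponential moment for each variable separately. With $\log d\lesssim n^{\xi}$, $d_0\lesssim n^{\xi_0}$ and $\beta_{\min}\gtrsim n^{-\xi_{\min}}$, they prove screening consistency if $\xi+6\xi_0+12\xi_{\min}<1$ and $\log d\le n^{3/10}$. This leaves open how much it really costs to give up all other assumptions on the joint distribution.

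For jointly normal predictors, the limits of variable selection are well understood; see Wainwright (2009) and Gao and Aragam (2025). Efficient methods reach the signal level $\sigma(\log d/n)^{1/2}$ when all small submatrices of the sample covariance are well conditioned (C.-H. Zhang (2010); T. Zhang (2011, 2013)). Chen et al. (2026) treat independent sub-Gaussian entries. Oliveira (2016) and Lecué and Mendelson (2017) allow heavy tails, but impose moment or small-ball conditions on linear combinations of the predictors.

Under marginal conditions, less is known. For bounded predictors, Rudelson and Zhou (2013) verify the restricted eigenvalue condition when $n\gtrsim d_0\log d\,\log^3(d_0\log d)$, and Brugiapaglia et al. (2021) reduce the last factor to $\log^2d_0$. Burstein, Iosevich, and Krause (2026) reduce it to $\log d_0$ for Fourier and Hadamard designs. For bounds that are uniform over models, that factor cannot be removed (Błasiok et al. (2019)). Candès and Plan (2011) avoid uniformity for isotropic designs, but their noisy error bounds do not give selection at the optimal signal level. For unbounded predictors, the bounds of Kuchibhotla and Chakrabortty (2022) involve fourth moments of linear combinations, while entrywise truncation, as in Fan, Wang, and Zhu (2021), leads to $n\gtrsim d_0^2\log d$.

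We settle the question in ultrahigh dimension. Under the conditions of Section 3.1 and for $\log d\ge\log^2n$, the necessary and sufficient sample size has the order

$$n^*=\Big(\frac{\sigma^2}{\beta_{\min}^2}+d_0L_*^2\Big)\log d, \tag{1.2}$$

where $L_*$, defined at (3.1), describes the marginal tails. The same order governs screening and exact selection, and no irrepresentable condition is needed. In the scaling above, the boundary becomes $\xi+2\xi_{\min}=1$. Uniform sparse eigenvalue bounds can fail at sample sizes polynomially larger than $n^*$, so the upper bound requires both a new design inequality and a new algorithm.

Section 2 describes the algorithm, and Section 3 states the theory. Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Profiled Forward-Backward Regression

### 2.1. Model and notations

We observe $n$ independent copies $(X_i,U_i,Y_i)$ of $(X,U,Y)$. The true model is $\mathcal M_T=\{j:\beta_j\ne0\}$, with $d_0=|\mathcal M_T|$ and $\beta_{\min}=\min_{j\in\mathcal M_T}|\beta_j|$. Put $G_j(u)=E(X_j\mid U=u)$, $X_j^*=X_j-G_j(U)$ and $\Sigma=\operatorname{var}(X^*)$. Throughout,

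$$D=\max(\log d,\ \log^2n).$$

We write $\|\cdot\|$ for the Euclidean norm, and $\|a\|_m=\|a\|/\sqrt m$ and $\langle a,b\rangle_m=a^\top b/m$ for $a,b\in\mathbb R^m$. The vector $h_{\mathcal M}$ equals $h$ on $\mathcal M$ and zero elsewhere.

### 2.2. Profiled responses and predictors

We remove $g$ by differencing, as in Yatchew (1997), using a matching that produces independent rows. Split the sample into two halves, and cut $[0,1]$ into $\lceil n/\log^{3/2}n\rceil$ equal cells. Let $m=\lfloor n/8\rfloor$. In each half, take the first $m$ observations in turn. Match observation $i$ with the first unused observation $i'$, among the rest of that half, whose index variable lies in the same cell. Set

$$x_i=(X_i-X_{i'})/\sqrt2,\qquad y_i=(Y_i-Y_{i'})/\sqrt2. \tag{2.1}$$

If some match does not exist, we report the empty model.

From the first half we obtain $\mathbb X=(x_{ij})\in\mathbb R^{m\times d}$, with columns $\mathbb X_j$, and $\mathbb Y\in\mathbb R^m$. Let $\hat\Sigma=\mathbb X^\top\mathbb X/m$. Given $L\ge1$ and $\lambda>0$, define

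$$\omega_j=\lambda+\frac{L}{\lambda m}\sum_{i=1}^m(|x_{ij}|-L)_+,\qquad \|h\|_\omega=\sum_{j}\omega_j|h_j|. \tag{2.2}$$

A column with unusually large entries thus receives a large weight.

### 2.3. The PFB algorithm

One run of the profiled forward-backward (PFB) algorithm has parameters $(L,\lambda,\mu,k)$.

**Step (1)** (*Initialization*). Delete all columns with $\|\mathbb X_j\|_m>1/\mu$. Set $b=0$, $r=n\|\mathbb Y\|_m$ and $\theta=2^{-k}r$.

**Step (2)** (*Forward-Backward Regression*). Repeat the following $k+1$ times, keeping $\theta$ fixed.

(2.A) (*Forward*). Let $\tilde b$ minimize, over $v$,

$$\frac12\|\mathbb Y-\mathbb Xv\|_m^2+\frac\mu2\|v-b\|^2+r\|v\|_\omega+\mu\theta\sum_{j:|b_j|\le\theta}|v_j|.$$

(2.B) (*Backward*). Let $W$ maximize $\operatorname{tr}W$ over positive semidefinite matrices satisfying

$$W_{jj}\le\tilde b_j^2\ \text{ for all } j,\qquad \operatorname{tr}(\hat\Sigma W)\le\sqrt\mu\,r^2.$$

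Set $b_j=\operatorname{sgn}(\tilde b_j)(\tilde b_j^2-W_{jj})^{1/2}$, and halve $r$.

**Step (3)** (*Candidate Models*). The run returns $\{j:|b_j|>\theta\}$. Perform it for all $1\le k\le n$ and all powers of two $L,1/\lambda,1/\mu$ in $[1,n]$. Keep the returned models of size at most $m/D$, together with the empty model.

**Step (4)** (*Selection*). Let $\widehat{\mathcal M}$ be a candidate minimizing

$$\mathrm{BIC}(\mathcal M)=\log \mathrm{RSS}(\mathcal M)+2|\mathcal M|D/m,$$

where RSS is the least squares residual sum of squares in the differenced second half.

The procedure solves polynomially many convex programs, and it uses no knowledge of $d_0$, $\beta_{\min}$, $\sigma$, $\Sigma$ or the tails. Step (2.A) is a proximal form of the multi-stage relaxation of T. Zhang (2013). Step (4) uses sample splitting in the spirit of Wasserman and Roeder (2009).

Step (2.B) deals with groups of irrelevant predictors that nearly cancel in the sample, and so cannot be detected from the fit. It removes as much nearly cancelling mass as possible. Theorem 1 ensures that little of this mass lies on the true model. The step resembles the reweighting programs of robust mean estimation (Cheng, Diakonikolas, and Ge (2019)), applied here to variables instead of observations.

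## 3. Theoretical Properties

### 3.1. The technical conditions

The quantities $\tau_{\min},\tau_{\max},c_U,\kappa,\phi$ and the sequence $\epsilon_n$ below are fixed. Everything else may vary with $n$.

(C1) (*Normality*) The error is $N(0,\sigma^2)$ with $\sigma>0$, and is independent of $(X,U)$.

(C2) (*Covariance Matrix*) The eigenvalues of $\Sigma$ lie in $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.

(C3) (*Regression Coefficients*) $1\le d_0\le n$ and $\|\beta\|\le2^{n/2}\beta_{\min}$.

(C4) (*Index Variable*) $U$ has a density that is at least $c_U>0$ on $[0,1]$.

(C5) (*Smoothness Constraint*) For a sequence $\epsilon_n\to0$, whenever $|u-u'|\le n^{-1}\log^{3/2}n$,

$$\max_j|G_j(u)-G_j(u')|\le\epsilon_n\sqrt{D/n},\qquad |g(u)-g(u')|\le\epsilon_n\sigma\sqrt{D/n}.$$

(C6) (*Moment Constraint*) For all $j$ and $t\ge1$, $E\{X_j^{*2}I(|X_j^*|>t)\}\le\phi(t)$, where $\phi$ is finite and $t^\kappa\phi(t)$ is nonincreasing on $[1,\infty)$ for some $\kappa>0$.

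The tail level in (1.2) is

$$L_*=\inf\{t\ge1:\phi(t)\le1/d_0\}. \tag{3.1}$$

The norm bound in (C3) only keeps the grid in Step (3) finite. For fixed $\sigma$, Condition (C5) holds if $g$ and the $G_j$ are uniformly Hölder continuous of order $1/2$. Dependence among the profiled predictors is restricted only by (C2).

### 3.2. The restricted eigenvalue inequality

The usual proofs, including Lemma A.4 of Liang, Wang, and Tsai (2012), bound the sample eigenvalues of every small model from below. Under polynomial moments, that route cannot reach (1.2), even with exact profiling.

**Proposition 1.** *Fix $q>2$. Suppose $\log d\ge\log^2n$, $d_0\to\infty$ and $d_0\le n\le d_0^{1+q/(q-2)}/2$. There are predictors $X=X^*$, with uniformly bounded $q$th moments and the eigenvalues of $\Sigma$ in $[1/2,3]$, for which*

$$\min_{|\mathcal M|\le2d_0}\lambda_{\min}\Big\{\Big(n^{-1}\sum_{i=1}^nX_iX_i^\top\Big)_{\mathcal M\mathcal M}\Big\}\to0\quad\text{in probability}.$$

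Our replacement allows nearly null vectors, but shows that they put little mass on a set of coordinates fixed in advance.

**Theorem 1.** *Let $\mathbb X$ have $m\ge3$ independent rows distributed as $x\in\mathbb R^d$, and let $\Sigma$ be any matrix satisfying* (C2). *Let $L\ge1$, $\lambda>0$ and $0<\delta\le1$ satisfy*

$$\max_jE\{x_j^2I(|x_j|>L)\}\le\lambda^2,\qquad \max_{j,k}|E(x_jx_k)-\Sigma_{jk}|\le\lambda^2,$$

$$m\lambda^2\ge L^2(\log d+\delta^{-5}\log^2m).$$

*For each fixed $\mathcal M$ with $|\mathcal M|\le m$, with probability at least $1-16/m$,*

$$\|h_{\mathcal M}\|\le K\big(\|\mathbb Xh\|_m+\|h\|_\omega+\delta\|h\|\big)\quad\text{for all }h\in\mathbb R^d, \tag{3.2}$$

*where $K$ depends only on $\tau_{\min}$ and $\tau_{\max}$. If $\delta\le(\log m)^{-1/2}$, the term $\delta\|h\|$ can be omitted.*

For bounded predictors and $\log d\ge\log^{9/2}m$, we may omit the last term and take $\|h\|_\omega\asymp(\log d/m)^{1/2}\|h\|_1$. Then (3.2) is the Gaussian inequality of Raskutti, Wainwright, and Yu (2010), with $h_{\mathcal M}$ in place of $h$ on the left and no extra logarithm.

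### 3.3. Screening and selection consistency

**Theorem 2.** *There is a constant $C^*$, depending only on $\tau_{\min}$, $\tau_{\max}$ and $\kappa$, with the following property. Under* (C1)–(C6), *if*

$$n\ge C^*\big(\sigma^2/\beta_{\min}^2+d_0L_*^2\big)D, \tag{3.3}$$

*then $P(\widehat{\mathcal M}=\mathcal M_T)\to1$ as $n\to\infty$.*

The converse applies to the much easier task of producing a long list.

**Theorem 3.** *Suppose $\tau_{\min}\le1/2$ and $\tau_{\max}\ge2$. Let $d\to\infty$, $2\le d_0\le\min(n,\sqrt d)$, and $n\le\alpha n^*$ for a constant $\alpha>0$. For every rule $\widetilde{\mathcal M}$ that returns at most $\sqrt d$ variables, there is a model satisfying* (C1)–(C6), *with the given $d_0$, $\beta_{\min}$ and $\sigma$, for which*

$$P(\mathcal M_T\subset\widetilde{\mathcal M})\le12\alpha+o(1).$$

*This holds even if the rule is told $g$ and the distribution of $(X,U)$.*

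When $\log d\ge\log^2n$, Condition (3.3) reads $n\ge C^*n^*$, so the two theorems match. In that case $\sqrt d\ge n$ for large $n$, and Theorem 3 covers the whole $n$-step solution path of any forward method. In the minimax sense, exact selection with unknown $g$ therefore costs only a constant factor more than screening with known $g$.

## 4. Examples

In this section $\log d\ge\log^2n$, $d_0\ge2$, and (C1)–(C5) hold.

**Example 1.** (*Bounded Predictors*) Here $L_*\asymp1$ and $n^*\asymp(\sigma^2/\beta_{\min}^2+d_0)\log d$.

Theorem 1 also has a direct consequence for any design with $|x_j|\le L$ and $E(xx^\top)=\Sigma$. Take $\delta=(\log m)^{-1/2}$ and the smallest permitted $\lambda$. With probability at least $1-16/m$, we get $\|\mathbb Xh\|_m\ge\|h_{\mathcal M_T}\|/(2K)$ on the cone $\|h_{\mathcal M_T^c}\|_1\le3\|h_{\mathcal M_T}\|_1$, provided

$$m\ge64K^2L^2d_0(\log d+\log^{9/2}m).$$

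This is the restricted eigenvalue condition of Bickel, Ritov, and Tsybakov (2009) at the true model.

**Example 2.** (*Exponential Moments*) With $\phi(t)=Ce^{-ct}$,

$$n^*\asymp(\sigma^2/\beta_{\min}^2+d_0\log^2d_0)\log d.$$

Liang, Wang, and Tsai (2012) have $\sigma$ fixed and $\|\beta\|$ bounded, so $d_0\lesssim n^{2\xi_{\min}}$. Hence (3.3) holds whenever $\xi+2\xi_{\min}<1$. Their Lipschitz conditions give $g$ a Lipschitz constant $O(\sqrt{d_0})$, which implies (C5) because $d_0D\le n$. By Theorem 3, screening is impossible in general when $\xi+2\xi_{\min}>1$.

**Example 3.** (*Sub-Gaussian Marginals*) With $\phi(t)=Ce^{-ct^2}$, the second term of $n^*$ has order $d_0\log d_0\log d$. For jointly sub-Gaussian predictors, $d_0\log d$ suffices in its place. The marginal and joint assumptions therefore lead to different sample sizes.

**Example 4.** (*Polynomial Moments*) With bounded $q$th moments, $\phi(t)=Ct^{2-q}$ and

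$$n^*\asymp(\sigma^2/\beta_{\min}^2+d_0^{q/(q-2)})\log d.$$

The designs in the proof of Theorem 3 then have bounded $q$th moments too. Thus the familiar requirement $n\gtrsim d_0^2\log d$ is necessary for $q=4$, and is improved by a power of $d_0$ for every $q>4$. Exponentially many predictors are allowed for every $q>2$.

## 5. Conclusion

Under (C1)–(C6) and in ultrahigh dimension, the marginal tails affect the minimax sample size only through $L_*$, and one procedure attains the optimal order for all tail classes at once.

Three questions remain. First, for $\log d<\log^2n$, our bounds differ by the factor $D/\log d$. Second, the proofs use the upper eigenvalue bound in (C2), so they do not cover compound symmetry or strong factors. Third, the constants are not optimized and the semidefinite step is expensive. We have not studied PFB numerically, and a cheaper backward step would be valuable.

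## Appendix

Write $S=\mathcal M_T$ and $s=d_0$. The constant $C$ may change from line to line. It is absolute in Lemmas A.1–A.3 and may depend on $\tau_{\min},\tau_{\max}$ afterward. The symbol $\circ$ denotes the coordinatewise product, and $\mathbb R^J$ denotes the vectors supported on $J$.

We use three standard results.

(F1) (Talagrand (1988)) Let $\eta$ have independent random signs as coordinates. If $F$ is convex and $b$-Lipschitz, and $F(\eta)$ has median $M$, then $P\{F(\eta)>M+bt\}\le2e^{-t^2/16}$.

(F2) (Tropp (2012)) Take $m$ i.i.d. positive semidefinite $k\times k$ matrices of norm at most $R$, whose mean has spectrum in $[a,b]$. Their average has spectrum in $[a/2,2b]$ with probability at least $1-2k\exp\{-ma/(8R)\}$.

(F3) (Fano's inequality) Let $V$ be uniform on $M$ points and have mutual information $\mathcal I$ with the data. A data-dependent list of at most $N<M$ points contains $V$ with probability at most $(\mathcal I+\log2)/\log(M/N)$.

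### Appendix A. Technical Lemmas

Lemmas A.1–A.3 lead to Theorem 1, and Lemmas A.4 and A.5 are used for Theorem 2.

Lemma A.1 encodes a vector by the mistakes of a multiplicative weights algorithm, an idea going back to Littlestone (1988). Burstein, Iosevich, and Krause (2026) use multilevel records of this kind to prove restricted isometry. The new step is Lemma A.2, which corrects the vector level by level so that the cost of the record is not multiplied by $\log d$.

**Lemma A.1.** *Let $Z\in[-1,1]^{m\times d}$, let $J$ be a nonempty set of columns, and let $\ell\ge1$. To each $u\in\mathbb R^J$ with $\|u\|_1=1$ one can assign words of lengths $N_1<\dots<N_\ell$, each a prefix of the next, over an alphabet of size $2m+1$. The $l$th word, called a record, determines $l$, the earlier records, and a vector $f^{(l)}$. Moreover,*

$$\|Zu-f^{(l)}\|_\infty\le2^{-l},\qquad\sum_{l=1}^\ell4^{-l}N_l\le4\log(2|J|).$$

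**Proof.** Let $z_i$ be the rows of $Z$. Write $u$ as the mean of a distribution $\pi$ on the $2|J|$ signed coordinate vectors. We maintain another distribution $p$ on this set, with mean $\bar p$, starting from the uniform one.

In phase $l$, as long as some $i$ has $|z_i^\top(u-\bar p)|>2^{-l}$, let $\varsigma$ be the sign of $z_i^\top(u-\bar p)$. Write down $(i,\varsigma)$, multiply $p(a)$ by $\exp(\varsigma2^{-l}z_i^\top a)$, and renormalize. When no such $i$ remains, write down a separator and set $f^{(l)}=Z\bar p$. The word written so far determines $p$ without reference to $u$.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(\pi\|p)$ by at least

$$\varsigma2^{-l}z_i^\top(u-\bar p)-4^{-l}/2>4^{-l}/2.$$

The divergence is initially at most $\log(2|J|)$. So the numbers $k_l$ of updates satisfy $\sum_l4^{-l}k_l\le2\log(2|J|)$. Since $N_l=l+k_1+\dots+k_l$, we obtain $\sum_l4^{-l}N_l\le4/9+(8/3)\log(2|J|)\le4\log(2|J|)$. ∎

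For $m\ge3$, $0<\delta\le1/2$ and a seminorm $\nu$, put

$$\lambda_0=L\sqrt{\log(dm)/m},\qquad\lambda_J=L\sqrt{\log(2|J|)\log m/m},$$

$$B_\nu(u,h)=\lambda_0\|h\|_1\{\nu(u)+\lambda_0\|u\|_1\}+\nu(h)\{\delta\nu(u)+\delta^{-1}\lambda_J\|u\|_1\}.$$

**Lemma A.2.** *Fix $Z\in[-L,L]^{m\times d}$ and $J$, and let $\nu(h)=\|Zh\|_m$. Let $\eta$ be a vector of independent random signs. With probability at least $1-2/m$,*

$$|\langle\eta\circ Zu,Zh\rangle_m|\le CB_\nu(u,h)\quad\text{for all }u\in\mathbb R^J,\ h\in\mathbb R^d.$$

**Proof.** By homogeneity, take $L=1$ and $\|u\|_1=1$. Let $f=Zu$, $f^{(0)}=0$ and $\ell=\lceil\frac12\log_2m\rceil$, and apply Lemma A.1.

*Level sets.* Define successively

$$I_l=\{i\notin I_1\cup\dots\cup I_{l-1}:|f_i^{(l)}|\ge2^{-l}/\delta\},\qquad\gamma^{(l)}=f^{(l)}_{I_l},\qquad\gamma=\sum_{l\le\ell}\gamma^{(l)}.$$

The $l$th record determines $I_l$ and $\gamma^{(l)}$. For $i\in I_l$ we have $|f_i^{(l-1)}|<2^{1-l}/\delta$, so

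$$\|\gamma^{(l)}\|_\infty\le(2/\delta+3)2^{-l}\le4\cdot2^{-l}/\delta. \tag{A.1}$$

For such $i$, also $|f_i-\gamma_i|\le\delta|\gamma_i|$, whence $|\gamma_i|\le2|f_i|$. If $i$ is in no $I_l$, then $|f_i|\le2/(\delta\sqrt m)$. Therefore

$$\|\gamma\|\le2\|f\|,\qquad\|f-\gamma\|\le2\delta\|f\|+2/\delta. \tag{A.2}$$

*A potential.* We use the Gaussian mixture familiar from self-normalized martingales (de la Peña, Klass, and Lai (2004)). With $\vartheta\sim N(0,1)$ and $Z_j$ the columns of $Z$, set

$$\Psi(w,v)=\sum_{j=1}^dE_\vartheta\exp\Big(\vartheta Z_j^\top w-\frac{\vartheta^2v}2\Big)=\frac1{\sqrt{1+v}}\sum_{j=1}^d\exp\Big\{\frac{(Z_j^\top w)^2}{2(1+v)}\Big\}.$$

This function is convex in $w$. Since $\cosh t\le e^{t^2/2}$ and $|z_{ij}|\le1$, any fixed $w$, $v\ge0$ and $c\in\mathbb R^m$ satisfy

$$E_\eta\Psi(w+\eta\circ c,\ v+\|c\|^2)\le\Psi(w,v). \tag{A.3}$$

*Correction.* We attach a pair $(w_l,v_l)$ to each record of level $l$, starting from $(w_0,v_0)=(0,0)$. Given the pair attached to the preceding record, let $v_l=v_{l-1}+\|\gamma^{(l)}\|^2$ and

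$$\mathcal C=\{c\in\mathbb R^{I_l}:\Psi(w_{l-1}+c,v_l)\le2\Psi(w_{l-1},v_{l-1})\}.$$

This set is closed and convex, and it is nonempty by (A.3). Let $c_l$ be the projection of $\eta\circ\gamma^{(l)}$ onto $\mathcal C$, and put $w_l=w_{l-1}+c_l$.

For a fixed record, $w_{l-1}$ depends only on the signs in $I_1\cup\dots\cup I_{l-1}$, which is disjoint from $I_l$. Condition on those signs. By (A.3) and Markov's inequality, $\eta\circ\gamma^{(l)}\in\mathcal C$ with probability at least $1/2$. Its distance to $\mathcal C$ is thus a convex, $\|\gamma^{(l)}\|_\infty$-Lipschitz function of the signs in $I_l$, with median zero. By (F1) and (A.1),

$$\|\eta\circ\gamma^{(l)}-c_l\|^2\le256\,\delta^{-2}4^{-l}\{N_l\log(4m+2)+\log m\}, \tag{A.4}$$

except with probability $2m^{-1}(4m+2)^{-N_l}$. There are at most $(2m+1)^N$ records of length $N$. Hence (A.4) holds for all records simultaneously with probability at least $1-2/m$.

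*Conclusion.* On this event, follow the records of a given $u$ and put $w=w_\ell$. The errors in (A.4) have disjoint supports, so their squared norms add. Lemma A.1 and (A.2) give

$$\|\eta\circ f-w\|\le2\delta\|f\|+C\delta^{-1}\{\log(2|J|)\log m\}^{1/2}.$$

By construction, $\Psi(w,v_\ell)\le2^\ell d$, and $v_\ell\le4\|f\|^2\le4m$. Consequently,

$$\max_j|Z_j^\top w|\le C(1+\|f\|)\sqrt{\log(dm)}.$$

Finally, $|(\eta\circ f)^\top Zh|\le\|h\|_1\max_j|Z_j^\top w|+\|\eta\circ f-w\|\,\|Zh\|$. Dividing by $m$ proves the lemma. ∎

**Lemma A.3.** *Let $Z$ have i.i.d. rows in $[-L,L]^d$ with second moment matrix $\Gamma$, and put $\nu(h)=\|Zh\|_m+(h^\top\Gamma h)^{1/2}$. For fixed $J$, with probability at least $1-8/m$,*

$$|\langle Zu,Zh\rangle_m-u^\top\Gamma h|\le CB_\nu(u,h)\quad\text{for all }u\in\mathbb R^J,\ h\in\mathbb R^d.$$

**Proof.** Let $Z'$ be an independent copy of $Z$, and put $\nu'(h)^2=\|Zh\|_m^2+\|Z'h\|_m^2$. Exchanging the $i$th rows of $Z$ and $Z'$ whenever $\eta_i=-1$ changes neither their joint law nor $\nu'$. Applying Lemma A.2 to both matrices, we see that the event

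$$\mathcal E=\big\{|\langle Zu,Zh\rangle_m-\langle Z'u,Z'h\rangle_m|\le CB_{\nu'}(u,h)\text{ for all }u\in\mathbb R^J,\ h\big\}$$

has probability at least $1-4/m$. So $P(\mathcal E\mid Z)\ge1/2$ with probability at least $1-8/m$.

Fix such a $Z$, and then fix $u$ and $h$. By Markov's and Chebyshev's inequalities, each of the following fails with probability at most $1/8$:

$$\|Z'u\|_m^2\le8u^\top\Gamma u,\qquad\|Z'h\|_m^2\le8h^\top\Gamma h,$$

$$|\langle Z'u,Z'h\rangle_m-u^\top\Gamma h|\le L\|h\|_1(8u^\top\Gamma u/m)^{1/2}.$$

Some $Z'$ therefore satisfies all three together with $\mathcal E$. The triangle inequality gives the claim. ∎

**Lemma A.4.** *Assume* (C1), (C4)–(C6) *and $D\le n$. With probability tending to one, the two differenced samples coincide with two independent i.i.d. samples of size $m$. Each of these satisfies $\mathbb Y=\mathbb X\beta+e+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim N(0,\sigma^2I_m)$ is independent of $(\mathbb X,e)$ and $\|e\|^2\le\epsilon_n^2\sigma^2D$. For large $n$, the matrix $E(xx^\top)-\Sigma$ is positive semidefinite with entries at most $D/n$ in absolute value, and*

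$$E\{x_j^2I(|x_j|>3t)\}\le9\phi(t)\quad(t\ge1). \tag{A.5}$$

**Proof.** Extend each half to an infinite i.i.d. sequence, so that matching never fails. The successive observations falling in a cell are i.i.d. from the conditional law given that cell, independently across cells. The matched pairs are therefore i.i.d., and their two members are conditionally i.i.d. given the cell.

Consider a cell of probability $p$. By Chernoff's bound, except with probability $2e^{-mp/6}$, it contains at most $2mp$ of the first $m$ observations and at least $2mp$ of the next $3m$. By (C4), $mp\gtrsim\log^{3/2}n$. A union bound shows that the extension is unused with probability tending to one.

The regression equation and the bound on $e$ follow from (2.1), (C1) and (C5). Given the two index values of a pair, its profiled vectors $X^*$ and $X^{*\prime}$ are independent and centered. Hence, with $G=(G_1,\dots,G_d)^\top$,

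$$E(xx^\top)=\Sigma+\tfrac12E[\{G(U)-G(U')\}\{G(U)-G(U')\}^\top],$$

and (C5) bounds the entries of the last term.

Finally, let $M=\max(|X_j^*|,|X_j^{*\prime}|)$. For large $n$, $|x_j|\le(2M+1)/\sqrt2$. If $|x_j|>3t$, then $M>t$ and $x_j^2\le9M^2/2$. This gives (A.5). ∎

**Lemma A.5.** *Let $K\ge1$ and $\mu\le(140K^2)^{-4}$. Let $\beta^o$ be the least squares estimate on $S$, and put $\zeta=\mathbb X^\top(\mathbb Y-\mathbb X\beta^o)/m$. Suppose that:*

(a) *inequality* (3.2) *holds with $\mathcal M=S$ and $\delta=\mu$;*

(b) *$\|\omega_S\|\le\mu$;*

(c) *$\|\mathbb Xv\|_m\le K\|v\|$ for all $v\in\mathbb R^S$;*

(d) *$|\zeta_j|\le\mu\theta$ for every retained column, $\min_{j\in S}|\beta^o_j|\ge2\theta$, and $\|\beta^o\|\le n\|\mathbb Y\|_m$.*

*Then the run returns $S$.*

**Proof.** By (c), no column of $S$ is deleted. We show by induction that $\|b-\beta^o\|\le r$. This holds initially by (d).

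*Forward step.* Let $h=\tilde b-\beta^o$, $h_0=b-\beta^o$ and $A=\{j:|b_j|>\theta\}$. The optimality condition in (2.A), tested at $\beta^o$, gives

$$\|\mathbb Xh\|_m^2+\mu\|h\|^2+r\|h_{S^c}\|_\omega+\mu\theta\|h_{S^c\setminus A}\|_1\le\mu h_0^\top h+\zeta^\top h+r\|h_S\|_\omega+\mu\theta\|h_{S\setminus A}\|_1.$$

Since $\zeta_S=0$, we have $\zeta^\top h\le\mu\theta\|h_{S^c}\|_1$. On the symmetric difference $A\triangle S$ we have $|h_{0j}|\ge\theta$, so $\theta\|h_{A\triangle S}\|_1\le r\|h\|$. Using (b), we obtain

$$\|\mathbb Xh\|_m^2+\mu\|h\|^2+r\|h_{S^c}\|_\omega\le3\mu r\|h\|.$$

It follows that

$$\|h\|\le3r,\quad\|\mathbb Xh\|_m\le3\sqrt\mu\,r,\quad\|h_{S^c}\|_\omega\le9\mu r,\quad\|h\|_\omega\le12\mu r.$$

By (a), $\|h_S\|\le18K\sqrt\mu\,r$. By (c), $\|\mathbb Xh_{S^c}\|_m\le21K^2\sqrt\mu\,r\le\mu^{1/4}r$.

*Backward step.* Since $h_{S^c}=\tilde b_{S^c}$, the matrix $h_{S^c}h_{S^c}^\top$ is feasible in (2.B). The maximizer therefore has $\operatorname{tr}W\ge\|h_{S^c}\|^2$.

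Put $\rho^2=\sum_{j\in S}W_{jj}$. Apply (a) to a $N(0,W)$ vector and take $L_2$ norms. By Minkowski's inequality, and because $W_{jj}\le h_j^2$ off $S$,

$$\rho\le K\Big\{\mu^{1/4}r+\sum_j\omega_jW_{jj}^{1/2}+\mu(\operatorname{tr}W)^{1/2}\Big\}\le K\{\mu^{1/4}r+(\mu\rho+9\mu r)+\mu(\rho+3r)\}.$$

Thus $\rho\le26K\mu^{1/4}r$. The new iterate $b^+$ satisfies

$$\|b^+_{S^c}\|^2=\|h_{S^c}\|^2-\operatorname{tr}W+\rho^2\le\rho^2,\qquad\|(b^+-\tilde b)_S\|\le\rho.$$

Hence $\|b^+-\beta^o\|\le2\rho+\|h_S\|\le70K\mu^{1/4}r\le r/2$, which completes the induction.

After $k+1$ rounds, $r=\theta/2$. By (d), thresholding at $\theta$ then returns $S$. ∎

### Appendix B. Proofs of the Theorems

**Proof of Theorem 1.** We may assume that $\mathcal M$ is nonempty. We may also assume $\delta\le\delta_0$ for a small constant $\delta_0(\tau_{\min},\tau_{\max})\le1/2$, since otherwise (3.2) holds with $K=1/\delta_0$. Write $a=\lambda\|h\|_1$, so that $a\le\|h\|_\omega$.

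*Clipping.* Let $Z$ be $\mathbb X$ with its entries clipped to $[-L,L]$, and let $\Gamma$ be the second moment matrix of a row of $Z$. The excess $t_j=(|x_j|-L)_+$ satisfies $Et_j^2\le\lambda^2$ and $L\,Et_j\le\lambda^2$. Therefore

$$\max_{j,k}|\Gamma_{jk}-\Sigma_{jk}|\le4\lambda^2. \tag{B.1}$$

Since $\|Zh\|_\infty\le L\|h\|_1$, definition (2.2) gives $|\langle Zh,(\mathbb X-Z)h\rangle_m|\le\|h\|_\omega^2$. Thus $\|Zh\|_m^2\le\|Zh\|_m\|\mathbb Xh\|_m+\|h\|_\omega^2$, and

$$\|Zh\|_m\le\|\mathbb Xh\|_m+\|h\|_\omega. \tag{B.2}$$

*Localization.* Define nonrandom sets by $J_0=\mathcal M$ and

$$J_{t+1}=J_t\cup\Big\{j:\sum_{k\in J_t}\Sigma_{jk}^2>\lambda^2\Big\}.$$

Each column of $\Sigma$ has norm at most $\tau_{\max}$, and $\lambda^{-2}\le m$. So $|J_{t+1}|\le(1+\tau_{\max}^2m)|J_t|$. Let $c_0=\tau_{\min}/(2\tau_{\max})$, $t_*=\lceil2\log(1/\delta)/\log(1+c_0^2)\rceil$ and $J=J_{t_*}$. Then $\log(2|J|)\le C\log(1/\delta)\log m$, and the assumption on $m\lambda^2$ yields

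$$\lambda_0\le C\lambda,\qquad\lambda_J\le C\delta^2\lambda. \tag{B.3}$$

Work on the event of Lemma A.3 for this $J$, and take any $h$. If $\|h_{J_{t+1}\setminus J_t}\|>c_0\|h_{J_t}\|$ for every $t<t_*$, then $\|h\|^2\ge(1+c_0^2)^{t_*}\|h_{\mathcal M}\|^2$. In that case $\|h_{\mathcal M}\|\le\delta\|h\|$, and (3.2) holds.

Otherwise, choose $t<t_*$ with $\|h_{J_{t+1}\setminus J_t}\|\le c_0\|h_{J_t}\|$, and put $u=h_{J_t}$. Then $\|u\|\ge\|h_{\mathcal M}\|$ and $\|u\|_1\le\|h\|_1$. For $j\notin J_{t+1}$ we have $|(\Sigma u)_j|\le\lambda\|u\|$, so

$$u^\top\Sigma h\ge\tau_{\min}\|u\|^2-c_0\tau_{\max}\|u\|^2-a\|u\|=\tfrac12\tau_{\min}\|u\|^2-a\|u\|. \tag{B.4}$$

*Comparison with the sample.* Apply Lemma A.3 to the pairs $(u,u)$ and $(u,h)$. By (B.3),

$$\|Zu\|_m^2\le u^\top\Gamma u+C\{\nu(u)+a\}\{a+\delta\nu(u)\},$$

$$u^\top\Gamma h\le\nu(u)\|Zh\|_m+C\{\nu(u)+a\}\{a+\delta\nu(h)\}.$$

For small $\delta_0$, the first inequality and (B.1) give $\nu(u)\le C(\|u\|+a)$. Also, by (B.1), $\nu(h)\le\|Zh\|_m+C\|h\|+2a$. Insert these bounds in the second inequality, and use (B.1) and (B.4), to get

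$$\|u\|^2\le C(\|u\|+a)(\|Zh\|_m+a+\delta\|h\|).$$

Hence $\|u\|\le C(\|Zh\|_m+a+\delta\|h\|)$, and (B.2) gives (3.2).

*Removing the last term.* Apply Lemma A.3 once more, with all columns in place of $J$, with $u=h$, and with a small absolute constant in place of $\delta$. Now $\lambda_J\le C\lambda\sqrt{\log m}$, so $\nu(h)\le C(\|Zh\|_m+a\sqrt{\log m})$. By (B.1) and (C2), $\|h\|$ obeys a bound of the same form. If $\delta\le(\log m)^{-1/2}$, then $\delta\|h\|$ is absorbed by the other two terms of (3.2). The two events together have probability at least $1-16/m$. ∎

**Proof of Theorem 2.** We work with the i.i.d. samples of Lemma A.4.

*Parameters.* Enlarge the constant $K$ of Theorem 1 so that $K^2\ge\max(4/\tau_{\min},\,2\tau_{\max}+6)$. Let $\mu$ be the largest power of two not exceeding $(140K^2)^{-4}$. Let $\lambda$ be a power of two in $[\mu/(6\sqrt s),\mu/(3\sqrt s)]$. Let $L$ be the smallest power of two with $L\ge6L_*(324/\mu^2)^{1/\kappa}$.

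Since $\phi(2L_*)\le1/s$, Condition (C6) gives $9\phi(L/3)\le\lambda^2$. For large $C^*$, these parameters belong to the grid, and

$$m\lambda^2\ge(1+\mu^{-5})L^2D.$$

By Lemma A.4, Theorem 1 applies with $\delta=\mu$. So condition (a) of Lemma A.5 holds with probability tending to one. We show the same for (b)–(d).

*Condition (b).* We have $E\omega_j\le2\lambda$ and $\operatorname{var}(\omega_j)\le L^2/m\le\lambda^2/D$. By Markov's inequality, $\|\omega_S\|\le3\lambda\sqrt s\le\mu$ with probability at least $1-1/D$.

*Condition (c).* Fix a set $B$ with $|B|\le3s$, and work in the coordinates of $B$. Put

$$\tilde x=x_BI(\|x_B\|^2\le6sL^2),\qquad R=\sum_{j\in B}x_j^2I(|x_j|>L).$$

If $\|x_B\|^2>6sL^2$, then $\|x_B\|^2\le2R$. Hence $x_Bx_B^\top-\tilde x\tilde x^\top$ is positive semidefinite with norm at most $2R$, and $ER\le3s\lambda^2\le\mu^2/3$. By Lemma A.4, the spectrum of $E(\tilde x\tilde x^\top)$ lies in $[\tau_{\min}/2,\tau_{\max}+1]$.

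By (F2), for large $C^*$, the sample average of $\tilde x\tilde x^\top$ has spectrum in $[\tau_{\min}/4,2\tau_{\max}+2]$ except with probability $6ne^{-D}$. In particular, with that exceptional probability,

$$\|\mathbb Xv\|_m^2\ge\tau_{\min}\|v\|^2/4\quad\text{for all }v\in\mathbb R^B. \tag{B.5}$$

Now take $B=S$. The terms of $R$ with $|x_j|>LD^{1/4}$ have total mean at most $s\lambda^2D^{-\kappa/4}\to0$, by (A.5) and (C6). The sum of the other terms has mean at most one and is bounded by $sL^2\sqrt D$. Its sample average thus has variance at most $sL^2\sqrt D/m\to0$. So the sample average of $R$ is at most two with probability tending to one. Then $\|\mathbb Xv\|_m^2\le(2\tau_{\max}+6)\|v\|^2$ on $\mathbb R^S$, which is (c).

*Condition (d).* Let $P_A$ be the projection onto the span of the columns in $A$, and put $\xi=e+\boldsymbol\varepsilon$. Then $\zeta_j=\mathbb X_j^\top(I-P_S)\xi/m$. By (B.5), each $\beta_j^o-\beta_j$ is a linear functional of $\xi$ with norm at most $K/\sqrt m$. Condition on $(\mathbb X,e)$ and use normal tail bounds. With probability tending to one, for all $j$,

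$$|\zeta_j|\le3\sigma\|\mathbb X_j\|_m\sqrt{D/m},\qquad|\beta_j^o-\beta_j|\le3K\sigma\sqrt{D/m}.$$

For large $C^*$, the first two requirements of (d) therefore hold for every $\theta\in[\beta_{\min}/8,\beta_{\min}/4]$.

Moreover, $\|\beta^o\|/K\le\|\mathbb Y\|_m\le K\|\beta\|+3\sigma$ with probability tending to one. By (C3) and (3.3), for large $n$,

$$\max(\|\beta^o\|,\beta_{\min})\le n\|\mathbb Y\|_m\le2^{n-2}\beta_{\min}.$$

So some $k\le n$ puts $\theta$ in the required interval. By Lemma A.5, and since $s\le m/D$, the set $S$ is a candidate with probability tending to one.

*Selection.* Condition on the first half, so that the candidates are fixed. There are at most $n^2$ of them for large $n$. From now on, $\mathbb X$, $\xi$ and $P_A$ refer to the second half.

With probability tending to one, (B.5) holds for every $B=A\cup S$ of size at most $3s$ with $A$ a candidate. Let $\Pi$ be either $P_{A\cup S}-P_S$ or $P_{A\cup S}-P_A$. A union bound over orthonormal bases gives $\|\Pi\boldsymbol\varepsilon\|^2\le8\sigma^2\operatorname{rank}(\Pi)\log n$ for all such $\Pi$, with probability tending to one. Since $\log n=o(D)$ and $\|e\|^2=o(\sigma^2D)$, we have, uniformly,

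$$\|\Pi\xi\|^2\le o(1)\,\sigma^2D\operatorname{rank}(\Pi). \tag{B.6}$$

Also, $\mathrm{RSS}(S)=m\sigma^2\{1+o_p(1)\}$.

For a candidate $A\ne S$, put $k_-=|S\setminus A|$ and $k_+=|A\setminus S|$. Since $k_+D\le m$, (B.6) gives $\mathrm{RSS}(A\cup S)=m\sigma^2\{1+o_p(1)\}$ and

$$\mathrm{BIC}(A)-\mathrm{BIC}(S)\ge\log\frac{\mathrm{RSS}(A)}{\mathrm{RSS}(A\cup S)}+\{2(k_+-k_-)-o_p(1)k_+\}\frac Dm. \tag{B.7}$$

If $k_+\ge2k_-$, the right side is positive. Otherwise $k_-\ge1$ and $|A\cup S|\le3s$. Then (B.5) and (3.3) give, for large $C^*$,

$$\|(I-P_A)\mathbb X\beta\|^2\ge m\tau_{\min}k_-\beta_{\min}^2/4\ge20k_-\sigma^2D.$$

With (B.6), this yields $\mathrm{RSS}(A)-\mathrm{RSS}(A\cup S)\ge9k_-\sigma^2D$. For large $C^*$ we have $8sD\le m$, so the logarithm in (B.7) is at least $\log(1+8k_-D/m)\ge4k_-D/m$. The right side is again positive. Hence $\widehat{\mathcal M}=S$ with probability tending to one. ∎

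**Proof of Theorem 3.** Take $g=0$, and let $U$ be uniform and independent of $X$. At least one of the following two cases applies.

*Case 1: $n\le2\alpha sL_*^2\log d$.* Put $L=\max(1,L_*/2)$ and $p=1/(sL^2)\le1/2$. Divide the predictors into $M=\lfloor d/s\rfloor$ blocks of size $s$, and let any leftover predictors be independent random signs. Each row is *rare* with probability $p$ and *ordinary* otherwise. Given its type, its blocks are independent.

- In a rare row, each block is the constant vector $L\mathbf 1$ times a random sign.
- In an ordinary row, each block is a uniformly random arrangement of $\lfloor s/2\rfloor$ entries $1$ and $\lfloor s/2\rfloor$ entries $-1$, with one zero if $s$ is odd.

The predictors are centered, and $\Sigma$ is block diagonal with blocks

$$(1-p)\frac{2\lfloor s/2\rfloor}{s-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}s\Big)+\frac{\mathbf 1\mathbf 1^\top}s.$$

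Its eigenvalues lie in $[1/2,2]$. The tail second moment in (C6) is zero for $t\ge L$. For $1\le t<L$, it is at most $pL^2=1/s<\phi(t)$, by (3.1).

Choose a block $V$ uniformly, and let $\beta$ equal $\beta_{\min}$ on that block and zero elsewhere. All of (C1)–(C6) hold. Given the predictors, $X_i^\top\beta$ is zero in an ordinary row and takes at most two values in a rare row. Therefore

$$\mathcal I\le np\log2\le8\alpha(\log2)\log d.$$

A list of $\sqrt d$ variables contains at most $N=\sqrt d/s$ blocks, and $M/N\ge\sqrt d/2$. By (F3), the success probability averaged over $V$ is at most $12\alpha+o(1)$.

*Case 2: $n\le2\alpha\sigma^2\beta_{\min}^{-2}\log d$.* Let all predictors be independent random signs. Let $\beta$ equal $\beta_{\min}$ on $\{1,\dots,s-1,V\}$, with $V$ uniform on $\{s,\dots,d\}$. Comparing with the model that omits $V$ gives

$$\mathcal I\le n\beta_{\min}^2/(2\sigma^2)\le\alpha\log d.$$

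Now (F3), with $M\ge d/2$ and $N=\sqrt d$, bounds the average success probability by $2\alpha+o(1)$.

In either case, some value of $V$ does no better than the average. ∎

**Proof of Proposition 1.** Start from the design of Case 1 with $L=s^{1/(q-2)}$, and let $S$ be its first block. To each entry add an independent spike, equal to $\pm H$ with probability $d^{-1/2}/2$ each and to zero otherwise, where $H=d^{1/(2q)}$. The $q$th moments are bounded, and the eigenvalues of $\Sigma$ increase by at most one.

Here $np\le s/2$, and $d$ exceeds every power of $n$. So, with probability tending to one:

- there are at most $s$ rare rows;
- the columns in $S$ have no spikes;
- for every row, some column has its only spike in that row.

Put $h_j=s^{-1/2}$ on $S$. The resulting linear combination vanishes in ordinary rows and equals $\pm L\sqrt s$ in rare rows. For each rare row, cancel this value with the spike of the corresponding column, using a coefficient of size $L\sqrt s/H$. Then $h$ has at most $2s$ nonzero entries, $\|h\|\ge1$, and $\max_i|X_i^\top h|\le s^{3/2}L^2/H\to0$. ∎

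## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *Proc. 60th IEEE Symp. Foundations of Computer Science*.

Brugiapaglia, S., Dirksen, S., Jung, H. C. and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* **53**, 231-269.

Burstein, W., Iosevich, A. and Krause, B. (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

Candès, E. J. and Plan, Y. (2011). A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory* **57**, 7235-7254.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

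Cheng, Y., Diakonikolas, I. and Ge, R. (2019). High-dimensional robust mean estimation in nearly-linear time. *Proc. 30th ACM-SIAM Symp. Discrete Algorithms*.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32**, 1902-1933.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space (with discussion). *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist.* **49**, 1239-1266.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Inf. Inference* **11**, 1389-1456.

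Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* **19**, 881-904.

Liang, H., Wang, H. and Tsai, C.-L. (2012). Profiled forward regression for ultrahigh dimensional variable screening in semiparametric partially linear models. *Statist. Sinica* **22**, 531-554.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2**, 285-318.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**, 1175-1194.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241-2259.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* **59**, 3434-3447.

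Talagrand, M. (1988). An isoperimetric theorem on the cube and the Kintchine-Kahane inequalities. *Proc. Amer. Math. Soc.* **104**, 905-909.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728-5741.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* **104**, 1512-1524.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* **37**, 2178-2201.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Econom. Lett.* **57**, 135-143.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894-942.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* **57**, 4689-4708.

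Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277-2293.
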